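# Revisiting the Privacy Proof of PLODA: A Symmetry and Convexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLODA protocol of Wang et al. reports a point near each user's location and shuffles these reports with uniform dummies. Its main theorem is that this is differentially private, although no report strays far from the truth. The existing analysis combines the distribution of the shuffled output, a reduction to disjoint supports, a clone reduction and a monotonicity argument.

We give a self-contained proof from two lemmas of a few lines each, one using symmetry and one using convexity. The first gives the guarantee for every randomizer allowed by the protocol. Under the original half-support assumption, the two together give the worst-case bound for shifted randomizers and the binomial formula for uniform randomizers with equal support volumes. In the uniform case, one use of Markov's inequality then gives
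$$\delta\le 1.25\exp\big(-\lambda(1-e^{-\epsilon/2})^2\big),$$
where $\lambda$ is the expected number of honest dummies in one obfuscation region. This improves the original closed form. The general guarantee and the closed form follow exactly as printed. The printed shifted bound, binomial formula and tightness claim need small corrections, which we state and justify.

**Keywords:** differential privacy, shuffle model, dummy messages, convex order

## 1 Introduction

A location report is useful only if it is close to the true location, and such a report reveals a great deal. Wang et al. [1] reconcile accuracy and privacy with PLODA, which hides the report among anonymous dummies. Accuracy holds by construction, so the mathematical content of their result is the privacy guarantee. We take their main theorem to be that guarantee [1, Theorem 4.1] together with its explicit forms [1, Theorems 4.2 and 4.3, Proposition 4.4].

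**Existing works.** The general bound is a version of the privacy blanket bound of Balle et al. [2]. For the binomial formula, the shortest earlier route we know is the one outlined in [1], which follows the clone and variation-ratio reductions [3, 4]. Luo et al. [5] have a short argument for a closed form in the discrete case, but it does not give the exact formula.

**The overlap issue.** If the two candidate locations have disjoint obfuscation regions, an adversary can simply count the messages in each. If the regions overlap, one dummy can imitate both candidates, and the reduction to two counts needs justification. This suggests a question:

*Can the worst case be found without computing or simulating the shuffled output?*

It can. Symmetry bounds the advantage of any test by the expected positive part of an i.i.d. average. Convexity then removes the overlap from one summand at a time. The resulting bound is the advantage of an explicit counting test, so the binomial formula can be read off from it. Table 1 compares the steps.

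**Table 1: Earlier steps and their replacements.**

| Goal | Earlier arguments | This paper |
|---|---|---|
| General bound | Remove other messages, then compute the shuffled law [1, 2] | Exchange two coordinates (Lemma 1) |
| Worst-case inputs | Disjoint-support and clone reductions [1]; decomposition, simulation and monotonicity lemmas [4] | One scalar inequality (Lemma 3) |
| Binomial formula | Monotonicity in the counts [1, 4] | Equality case of Lemma 1 |
| Closed form | Several tail bounds, combined [4, 5] | One use of Markov's inequality |

The contributions of this paper are:

- *A shorter proof.* All the privacy bounds come from the same two lemmas. We use no amplification theorem, clone construction or quoted concentration bound.
- *A better closed form.* For uniform randomizers with equal support volumes and half support, $\lambda\ge\log(1.25/\delta)/(1-e^{-\epsilon/2})^2$ suffices for every $\epsilon>0$.

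Both lemmas rest on known ideas, credited in Section 5. The simplification lies in using them in place of the reductions.

**Roadmap.** Sections 2 and 3 fix the model. Section 4 contains the whole proof. Section 5 reviews earlier work, Section 6 matches our statements to those printed in [1], and Section 7 concludes.

## 2 Preliminaries

### 2.1 Privacy Definitions

Fix $\epsilon\ge0$ and put $c=e^\epsilon$. We write $[v]_+=\max\{v,0\}$, and $|S|$ for the area of a set $S$. The hockey-stick divergence is
$$D_\epsilon(P\|Q)=\sup_E\,\big(P(E)-c\,Q(E)\big),$$
where $E$ ranges over events. Write $X\sim_iX'$ if two datasets differ only in the entry of user $i$. A view $\mathcal A$ is *$(\epsilon,\delta)$-DP for user $i$* if $D_\epsilon(\mathcal A(X)\|\mathcal A(X'))\le\delta$ whenever $X\sim_iX'$.

### 2.2 The Shuffle Model

Of the $n$ users, $n^*\ge1$ are honest. The adversary's view $\mathcal A(X)$ is an arbitrary randomized function of the *multiset* of honest messages and of the data of all users other than the honest victim $i$. This covers the threat model of [1], including the server's responses and corrupted messages chosen after seeing the shuffled honest ones.

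## 3 Problem Formulation

**The protocol.** The message domain $\mathbb Y\subset\mathbb R^2$ has finite positive area. Let $m>0$ be the expected number of dummies per user, and put $\gamma=m/\lceil m\rceil$. Each honest user sends one obfuscated report and fills $\lceil m\rceil$ dummy slots, all independently. A slot has the law
$$\nu=\gamma\cdot\mathrm{Uniform}(\mathbb Y)+(1-\gamma)\cdot(\text{point mass at }\bot),$$
where $\bot$ means that nothing is sent. There are $N=n^*\lceil m\rceil$ honest slots.

At location $x$, the victim's report has a density $f_x$ with support $S_x=\{f_x>0\}\subseteq\mathbb Y$. Its density with respect to $\nu$ is therefore
$$p_x(y)=|\mathbb Y|f_x(y)/\gamma\quad(y\in\mathbb Y),\qquad p_x(\bot)=0.$$
Other users may have different randomizers, so personalized radii are covered.

**Two special classes.**

- A *shifted* randomizer has $f_x(y)=g(y-x)$ for a fixed density $g$. Put $a=|\{g>0\}|$ and $G=a\,g(\zeta)$, with $\zeta$ uniform on $\{g>0\}$.
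- A *uniform* randomizer has $f_x=\mathbf 1_{S_x}/a$, where $a=|S_x|$ does not depend on $x$. Put $G=1$.

For either class, define
$$t=\gamma a/|\mathbb Y|,\qquad \lambda=Nt=n^*ma/|\mathbb Y|.$$
Directly from the definitions, for every $x$ and for $y\sim\nu$,
$$p_x(y)\text{ is distributed as }G/t\text{ with probability }t,\text{ and is }0\text{ otherwise.}\tag{1}$$
For these classes we assume $t\le1/2$. This follows from the half-support assumption $a\le|\mathbb Y|/2$ of [1].

**The basic quantity.** For an integrable random variable $V$ with independent copies $V_0,\dots,V_N$, let
$$\Delta(V)=\mathbb E\big[[\bar V]_+\big],\qquad \bar V=\frac{V_0+\dots+V_N}{N+1}.$$

## 4 Privacy and Utility Analyses

### 4.1 General Randomizers

**Lemma 1 (Symmetry).** *Let $\nu$ be any probability measure, and let the probability measures $P,Q$ have densities $p,q$ with respect to $\nu$. Let $V=p(y)-c\,q(y)$ with $y\sim\nu$. Every symmetric measurable function $\varphi(y_0,\dots,y_N)$ with values in $[0,1]$ satisfies*
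$$\mathbb E_{P\otimes\nu^N}[\varphi]-c\,\mathbb E_{Q\otimes\nu^N}[\varphi]\le\Delta(V).$$
*Equality holds when $\varphi$ is the indicator of $\sum_jp(y_j)\ge c\sum_jq(y_j)$.*

*Proof.* Draw $y_0,\dots,y_N$ independently from $\nu$, and put $V_j=p(y_j)-c\,q(y_j)$. The left side is $\mathbb E[\varphi V_0]$. Exchanging $y_0$ and $y_j$ shows that it equals $\mathbb E[\varphi V_j]$ for each $j$, and hence equals $\mathbb E[\varphi\bar V]$. Finally, $\varphi\bar V\le[\bar V]_+$, with equality for $\varphi=\mathbf 1\{\bar V\ge0\}$. ∎

**Theorem 2 (General Guarantee).** *Let $X\sim_iX'$, where the honest user $i$ has locations $x$ and $x'$ respectively. With $y\sim\nu$,*
$$D_\epsilon(\mathcal A(X)\|\mathcal A(X'))\le\Delta\big(p_x(y)-c\,p_{x'}(y)\big).$$

*Proof.* Fix an event $E$. Given $y_0,\dots,y_N$, discard the $\bot$ entries, add fresh reports of the other honest users, and run the adversary on this multiset. Let $\varphi(y_0,\dots,y_N)$ be the probability that its view lies in $E$. This function is symmetric and is the same for $X$ and $X'$. Take $y_0$ to be the victim's report and $y_1,\dots,y_N$ to be the slots. The left side of Lemma 1 is then $\Pr[\mathcal A(X)\in E]-c\Pr[\mathcal A(X')\in E]$. ∎

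### 4.2 Shifted Randomizers

**Lemma 3 (Separation).** *Let $(U,W)$ and $(U^*,W^*)$ be pairs of nonnegative integrable random variables with the same marginal laws. If $U^*W^*=0$, then $\Delta(U-W)\le\Delta(U^*-W^*)$.*

*Proof.* Let $h(v)=[v+\sigma]_+$ for a fixed real $\sigma$. Increments of a convex function are nondecreasing, so for $u,w\ge0$,
$$h(u-w)\le h(u)+h(-w)-h(0),$$
with equality if $uw=0$. The expectation of the right side depends only on the marginals. Hence
$$\mathbb E\,h(U-W)\le\mathbb E\,h(U)+\mathbb E\,h(-W)-h(0)=\mathbb E\,h(U^*-W^*).\tag{2}$$
Now replace the $N+1$ independent copies of $U-W$ by independent copies of $U^*-W^*$, one at a time. At each step, condition on the sum $\sigma$ of the other $N$ terms and apply (2). ∎

**Theorem 4 (Worst-Case Guarantee).** *Suppose the honest user $i$ has a shifted or uniform randomizer with $t\le1/2$. Let $J$, independent of $G$, take the values $1,2,\bot$ with probabilities $t,t,1-2t$. Put*
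$$V^*=\frac Gt\big(\mathbf 1\{J=1\}-c\,\mathbf 1\{J=2\}\big).$$
*Then the protocol is $(\epsilon,\Delta(V^*))$-DP for user $i$.*

*Proof.* The variables $\frac Gt\mathbf 1\{J=1\}$ and $c\frac Gt\mathbf 1\{J=2\}$ have product zero. By (1), they have the laws of $p_x(y)$ and $c\,p_{x'}(y)$ for all $x,x'$. Apply Theorem 2 and Lemma 3. ∎

### 4.3 Uniform Randomizers

Let $A$ and $B$ count the 1s and the 2s among $N$ independent copies of $J$. Write $\mathsf{CDF}_{s,1/2}[u,v]$ for the probability that a $\mathrm{Binomial}(s,1/2)$ variable lies in $[u,v]$, and put $\ell_s=c(s+1)/(c+1)$.

**Theorem 5 (Numerical Form).** *Suppose the honest user $i$ has a uniform randomizer with $t\le1/2$. Then the protocol is $(\epsilon,\delta^*)$-DP for user $i$, where*
$$\delta^*=\Pr[A+1\ge cB]-c\Pr[A\ge c(B+1)].\tag{3}$$
*Equivalently,*
$$\delta^*=\mathop{\mathbb E}_{s\sim\mathrm{Binomial}(N,2t)}\Big[\mathsf{CDF}_{s,1/2}[\ell_s-1,s]-c\,\mathsf{CDF}_{s,1/2}[\ell_s,s]\Big].\tag{4}$$

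*Proof.* In Lemma 1, let $\nu$ be the law of $J$, and let $P$ and $Q$ be the point masses at 1 and 2. Since $G=1$, the variable $V$ of that lemma is $V^*$. The test attaining equality asks whether the number of 1s is at least $c$ times the number of 2s. These counts are $(A+1,B)$ under $P\otimes\nu^N$ and $(A,B+1)$ under $Q\otimes\nu^N$. So $\Delta(V^*)$ equals (3), and Theorem 4 applies.

For (4), condition on $s=A+B$. Then $A\sim\mathrm{Binomial}(s,1/2)$, and the two events in (3) become $A\ge\ell_s-1$ and $A\ge\ell_s$. ∎

**Proposition 6 (Closed Form).** *Under the assumptions of Theorem 5,*
$$\delta^*\le\tfrac54\exp\big(-\lambda(1-e^{-\epsilon/2})^2\big).\tag{5}$$
*In particular, if $0<\delta\le1$ and $\lambda\ge16\log(4/\delta)$, the protocol is $(\epsilon,\delta)$-DP for user $i$ with*
$$\epsilon=\log\left(1+16\sqrt{\frac{\log(4/\delta)}{3\lambda}}+\frac8{3\lambda}\right).\tag{6}$$

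*Proof.* Put $z=e^{-\epsilon/2}$ and $b=1+z-z^2\le5/4$. Bernoulli's inequality gives $(1/z)^{z^2}\le1+z^2(1/z-1)=b$. If $A+1\ge cB$, then $b^{A+1}z^B\ge z^{B-z^2(A+1)}\ge1$. By (3) and Markov's inequality,
$$\delta^*\le\mathbb E\big[b^{A+1}z^B\big]=b\,(1-2t+tb+tz)^N=b\,\big(1-t(1-z)^2\big)^N.$$
This gives (5).

For (6), put $\rho=\sqrt{\log(4/\delta)/\lambda}\le1/4$. Then $e^\epsilon\ge1+4\rho\ge(1-\rho)^{-2}$, where by convexity the last inequality need only be checked at $\rho=0$ and $\rho=1/4$. Thus $1-z\ge\rho$, and (5) gives $\delta^*\le5\delta/16$. ∎

Consequently, for uniform randomizers with half support and any $\epsilon>0$, it suffices to take
$$m=\frac{|\mathbb Y|}{n^*a}\cdot\frac{\log(1.25/\delta)}{(1-e^{-\epsilon/2})^2}.$$
This is the $\tilde O(1/n^*)$ dummy complexity of [1]. At $\epsilon=1$ and $\delta=10^{-5}$, bound (5) is met by $\lambda=76$, whereas (6) needs $\lambda>370$.

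**Privacy lower bounds.** Formula (3) is already the advantage of a test, so tightness needs no further computation.

**Proposition 7 (Tightness).** *In Theorem 5, let $X\sim_iX'$ have victim locations $x,x'$. Suppose that $S_x$ and $S_{x'}$ are disjoint, and that the report supports of the other honest users avoid both. Then some adversary has $D_\epsilon(\mathcal A(X)\|\mathcal A(X'))=\delta^*$.*

*Proof.* The numbers of honest messages in $S_x$ and $S_{x'}$ are distributed as $(A+1,B)$ under $X$ and as $(A,B+1)$ under $X'$. Testing whether the first is at least $c$ times the second attains (3). ∎

Such datasets exist when locations range over the unit disc and reports lie within distance $\hat r<\sqrt3/2$ of them. Take a centered equilateral triangle of side $2\hat r$, put $x$ and $x'$ at two vertices, and put everyone else at the third.

### 4.4 Utility

If $S_x$ lies in the open disc of radius $r_*$ about $x$, the user always sends a message at distance less than $r_*$ from the true location. Service failure then has probability zero, as observed in [1, Theorem 4.6].

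## 5 Related Work

### 5.1 Blanket Bounds

The bound in Theorem 2 is essentially due to Balle et al. [2, Lemma 5.3]. Su et al. [6] and Takagi and Liew [7] develop it further, and padding with $\bot$ is taken from [1]. Behind it is the known fact that the likelihood ratio of the shuffled output is an average of single-message ratios; see, for example, Shvets [8, Lemma 3.1]. Lemma 1 is the test-function form of this fact, and we claim no novelty for the identity. This form handles the adversary and the random number of dummies in one step. Its equality case also evaluates the final bound.

### 5.2 Reductions to Counts

The clone reduction is due to Feldman et al. [3]. The variation-ratio framework [4] reaches binomial formulas through a mixture decomposition, a simulation, monotonicity in total variation, and monotonicity of a likelihood ratio (its Lemmas 4.4–4.6 and Theorem 4.8). It is extended to random dummy counts in [9]. These frameworks also treat protocols that we do not consider. Their simulation step is delicate in general [6, 7], and our proof has no such step.

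The appendices of [1] were absent from the copy available to us. Our comparison with its proof relies on the outlines in its Section 4.4.

Luo et al. [5, Theorem 3.1] show, for discrete uniform randomizers and $0<\epsilon\le3$, that $\lambda\ge32\log(2/\delta)/\epsilon^2$ suffices. They also arrive at the event $A+1\ge cB$, and they bound the two counts separately. Proposition 6 applies the usual exponential moment method to both counts at once.

### 5.3 Convex Comparison

Inequality (2) is an elementary case of the classical fact that comonotone sums are largest in convex order [10]. Replacing summands one at a time is the standard proof that this order is preserved by independent sums [11]. In the shuffle model, Shvets [12, Appendix D] uses a related comparison for bounded likelihood ratios when the other users all hold the same input.

## 6 Discussions

### 6.1 Relation to the Printed Statements

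A mean of $N+1$ numbers is the average of its leave-one-out means. Convexity therefore gives
$$\Delta(V)\le\tfrac1N\,\mathbb E\big[[V_1+\dots+V_N]_+\big].\tag{7}$$

Two statements of [1] follow exactly as printed.

- **Theorem 4.1 of [1]** has the right side of (7) without the factor $1/N$. Theorem 2 implies it, with a bound smaller by a factor of at least $N$.
- **Proposition 4.4 of [1]** is statement (6).

Three statements cannot hold literally, and we have proved corrected versions.

- **Theorem 4.2 of [1]** writes the volume of $\mathbb Y_i$ where we read that of the dummy domain $\mathbb Y$. Otherwise its listed probabilities can be negative. Its variable is then $\gamma V^*$, and by (7) its bound is at least $n^*m\,\Delta(V^*)$. So Theorem 4 implies it whenever $n^*m\ge1$, that is, whenever at least one honest dummy is expected in total.

  Some such condition is necessary. The printed bound is at most $\gamma N\,\mathbb E\big[[V^*]_+\big]=n^*m$. With one honest user, disjoint supports and $m<1/2$, no dummy is sent with probability $1-m$, so the divergence is at least $1-m>m$. Theorem 4 itself holds for all $m>0$.

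- **Theorem 4.3 of [1]** has $\ell_{s+1}$ where (4) has $\ell_s$. This is an index slip. For $c>N+1$ the printed expression is zero, whereas (3) equals $(1-t)^N>0$ and is attained in Proposition 7.

- **Proposition 4.5 of [1]** has the same slip, and it leaves the separation hypothesis of Proposition 7 implicit. Some such hypothesis is necessary. If the location domain shrinks to a point while $\mathbb Y$ and the obfuscation radius stay fixed, the divergence tends to zero but $\delta^*$ does not change.

### 6.2 Bounded Densities

Theorem 5 and Proposition 6 remain true for any randomizer with $f_x\le1/a$ for all $x$, provided that $t=\gamma a/|\mathbb Y|\le1/2$. Indeed, $U=p_x(y)$ lies in $[0,1/t]$ and has mean 1. Bounding $h$ by its chord gives
$$\mathbb E\,h(U)\le t\,h(1/t)+(1-t)h(0).$$
Likewise, $W=c\,p_{x'}(y)$ satisfies $\mathbb E\,h(-W)\le t\,h(-c/t)+(1-t)h(0)$. So (2) holds for $U^*-W^*=V^*$ with $G=1$, with its last equality replaced by $\le$. The rest of the proof is unchanged. This gives a closed form for truncated Gaussian and truncated Laplace obfuscation as well.

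## 7 Conclusion

The privacy of PLODA follows from two facts: a test on shuffled messages is symmetric, and separating two overlapping terms can only increase the expectation of a convex function of their difference. The first gives the general guarantee. Under half support, the two together give the worst-case bound for shifted randomizers, and the binomial formula and an improved closed form for uniform ones.
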